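\documentclass[letterpaper, 12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{times}
\usepackage[colorlinks = true, linkcolor = blue, citecolor = blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}

\newcommand{\ds}{\delta}
\newcommand{\mst}{\mathrm{mst}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eps}{\varepsilon}

\title{A complexity dichotomy for length-based objective functions\\ in hierarchical clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A length-based objective scores a hierarchy by adding up, over all merges, a summary of the dissimilarities between the two merged clusters. Roch proved that all such objectives are consistent on ultrametrics, and interpreted the classical linkage methods as greedy algorithms for them. We show that single linkage is the only case in which an efficient algorithm can succeed, among all summaries that are monotone functions of the empirical distribution. For every such summary other than the minimum, unless $\mathrm{P}=\mathrm{NP}$, the objective cannot be minimized in polynomial time, and its excess over the minimum spanning tree cannot be approximated within $n^{1-\eps}$. For the average linkage objective itself, the best achievable ratio is $n^{1-o(1)}$. For the median, even an exponential ratio is NP-hard to achieve.
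\end{abstract}

\section{Introduction}
\label{sec:intro}

\paragraph{Background}
Since the work of Dasgupta~\cite{Das16}, hierarchical clustering has often been studied as an optimization problem. A basic requirement on the objective is that it select the right tree when the input is an ultrametric~\cite{CKMM19,AT26}. Roch~\cite{Roc22} found a large class of objectives with this property. One estimates the height of each merge by any number between the smallest and the largest dissimilarity across it, and sums the estimates. Single, average, median and complete linkage are then greedy algorithms for the objectives given by the minimum, the mean, the median and the maximum.

For the minimum, the greedy algorithm is exact. Since single linkage is sensitive to outliers, one would like a more robust member of the class that can also be optimized efficiently. Natural candidates are a low quantile, a trimmed mean or a smoothed minimum. We prove that none of these works, and neither does any other monotone statistic.

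\paragraph{Definitions and main results}
Let $L=\{1,\ldots,n\}$. A \emph{dissimilarity} $\ds$ assigns a positive rational $\ds(x,y)=\ds(y,x)$ to each pair of distinct elements of $L$. A \emph{hierarchy} $T$ is a rooted binary tree with leaf set $L$. We identify each node of $T$ with its \emph{cluster}, the set of leaves below it, and we write $S_T$ for the set of internal nodes. If $s\in S_T$ has children $A$ and $B$, we let $\mu_s$ be the empirical distribution of the $|A||B|$ numbers $\ds(x,y)$ with $x\in A$ and $y\in B$.

\begin{definition}[Monotone statistic]
A \emph{monotone statistic} is a real-valued function $F$ on the empirical distributions of finite lists of positive rationals, such that $F$ maps the point mass at $x$ to $x$, and $F(\mu)\le F(\mu')$ whenever $\mu'$ stochastically dominates $\mu$.
\end{definition}

\noindent Examples include the minimum, the maximum, all quantiles, all power means, and trimmed and Winsorized means. We do not assume that $F$ is continuous, scale equivariant or computable. By monotonicity, $F(\mu)$ lies between the extremes of the support of $\mu$. Hence
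\[
\Gamma_F(T;\ds)=\sum_{s\in S_T}F(\mu_s)
\]
is a length-based objective in the sense of~\cite{Roc22}.

Choosing a closest pair across each internal node produces a spanning tree of $L$. So $\Gamma_F(T;\ds)\ge\mst(\ds)$, the weight of a minimum spanning tree.

\begin{definition}[Excess]
The \emph{excess} of $T$ is $\Delta_F(T;\ds)=\Gamma_F(T;\ds)-\mst(\ds)$.
\end{definition}

\noindent The merge levels of single linkage sum to $\mst(\ds)$~\cite{GR69}. Its output therefore has excess zero when $F=\min$. It also has excess zero for every $F$ when $\ds$ is an ultrametric, since each $\mu_s$ is then a point mass. Our main result covers all other statistics on general inputs.

\begin{theorem}[Dichotomy]\label{thm:main}
Let $F$ be a monotone statistic other than the minimum, and let $\eps>0$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm returns, for every $\ds$, a hierarchy $T$ with
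\[
\Delta_F(T;\ds)\le n^{1-\eps}\min_{T'}\Delta_F(T';\ds).
\]
In particular, no polynomial-time algorithm minimizes $\Gamma_F$. This holds even if $\ds$ takes only two values, which depend only on $F$.
\end{theorem}

\noindent The exponent is optimal, because single linkage approximates $\Delta_{\max}$ within $n-1$ (Section~\ref{sec:motivation}). For the mean and the quantiles, we also determine how well $\Gamma_F$ itself can be approximated.

\begin{theorem}[Mean and quantiles]\label{thm:approx}
\leavevmode
\begin{enumerate}
\item[(a)] If $F$ is the mean, then the minimum of $\Gamma_F$ can be approximated within $n/2$ in polynomial time, and is NP-hard to approximate within $n^{1-\eps}$ for every $\eps>0$.
\item[(b)] If $F$ is the median, or a quantile of any rational order in $(0,1)$, then the minimum of $\Gamma_F$ is NP-hard to approximate within $2^{n^j}$ for every positive integer $j$.
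\end{enumerate}
In both cases, exact minimization is NP-hard on metrics with values in $\{1,2\}$.
\end{theorem}

Both theorems follow from two results about graphs. For vertex sets $A,B$ of a graph $G$, let $e(A,B)$ be the number of adjacent ordered pairs in $A\times B$. In a hierarchy on the vertices of $G$, the \emph{density} of a node $s$ with children $A,B$ is $d(s)=e(A,B)/(|A||B|)$.

\begin{theorem}[Counting sparse merges]\label{thm:count}
Let $\eps>0$. Given a connected graph on $n$ vertices, a rational $r\in(0,1-1/n]$ and an integer $K\ge1$, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item Yes: in some hierarchy, all densities are at least $r$, and all but at most $K$ are equal to $1$.
\item No: in every hierarchy, more than $Kn^{1-\eps}$ nodes have density less than $r$.
\end{itemize}
\end{theorem}

\begin{theorem}[Avoiding sparse merges]\label{thm:dense}
Fix a real $q\in(0,1)$, and let $J$ be $[q,1]$ or $(q,1]$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm decides whether a connected graph has a hierarchy with all densities in $J$. If $q$ is rational, the problem is NP-complete.
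\end{theorem}

\noindent The two endpoints are trivial: $J=(0,1]$ is feasible for every connected graph, and $J=\{1\}$ only for cliques.

\paragraph{Organization}
Section~\ref{sec:motivation} discusses earlier work and the scope of the results. Theorems~\ref{thm:main} and~\ref{thm:approx} are derived in Section~\ref{sec:main}. Theorems~\ref{thm:count} and~\ref{thm:dense} are proved in Sections~\ref{sec:count} and~\ref{sec:dense}.

\section{Motivation}
\label{sec:motivation}

\paragraph{Earlier hardness results}
The closest work is that of Moulton, Spillner and Wu~\cite{MSW18}. Their normalized equidistant minimum evolution score is, on binary trees, half of $\Gamma_{\mathrm{mean}}$. They proved that exact minimization is NP-hard, even on metrics with $O(\log n)$ distinct values. They also showed that every tree is an $n^2/4$-approximation, that average linkage can lose a factor $\Omega(n)$, and that metrics admit an $O(\log^2 n)$-approximation. By Theorem~\ref{thm:approx}(a), an almost linear loss on general inputs is unavoidable for any efficient algorithm.

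Two related objectives from phylogenetics are known to be hard to approximate, in both cases by a reduction from coloring. Farach, Kannan and Warnow~\cite{FKW95} treated the shortest ultrametric tree dominating $\ds$, which is close to the case $F=\max$. Fiorini and Joret~\cite{FJ12} proved an exponential lower bound for balanced minimum evolution. Dasgupta's objective, which is not length-based, is NP-hard even on unweighted graphs~\cite{Das16,HPT20}. Each of these results concerns one objective. We know of no earlier hardness result for the median objective, and of no earlier classification of the complexity of length-based objectives.

\paragraph{Optimality of the exponent}
Let $u(x,y)\le\ds(x,y)$ be the level at which single linkage joins $x$ and $y$, and let $\theta=\max(\ds-u)$. The single linkage hierarchy has $\Delta_{\max}\le(n-1)\theta$. In any hierarchy $T$, choose one pair across each internal node, including a pair that attains $\theta$. These pairs form a spanning tree, so $\Gamma_{\max}(T;\ds)\ge\mst(u)+\theta=\mst(\ds)+\theta$. Thus single linkage approximates $\Delta_{\max}$ within $n-1$.

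\paragraph{Other height estimates}
The framework of~\cite{Roc22} also allows estimates that are not functions of $\mu_s$. Its main example is the estimate behind WPGMA. That objective is within a factor $2$ of balanced minimum evolution on the unrooted tree, so it is covered by~\cite{FJ12}.

The dichotomy cannot hold for all such estimates. Suppose that merging $A$ and $B$ costs $\ds(\min A,\min B)$, the dissimilarity between the smallest labels. Each $x\ge2$ is the larger of these two labels exactly once, so the total is at least $\sum_{x\ge2}\min_{y<x}\ds(x,y)$. This bound is attained by merging, for $x=n,\ldots,2$, the cluster of $x$ with that of its nearest predecessor.

\paragraph{Two kinds of statistics}
On inputs with two values, some statistics detect any positive fraction of large values, as the mean does. The resulting penalty may be arbitrarily small. For this reason Theorem~\ref{thm:count} compares its two cases at the same density $r$, so that the penalty cancels.

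Other statistics ignore a constant fraction of large values, as the median does. They lead to Theorem~\ref{thm:dense}, which is the more delicate result. Its proof thins a graph pseudorandomly until large clusters can barely reach density $q$. Thinning does not control small clusters, so we also construct a gadget that forces a large cluster to form around it.

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:approx}}
\label{sec:main}

Let $0<a<b$ be rationals. For rational $r\in[0,1]$, let $\pi_r$ put mass $r$ on $a$ and mass $1-r$ on $b$, and set $\psi(r)=F(\pi_r)-a$. Then $\psi$ is nonincreasing and $\psi(1)=0$. Given a connected graph $G$, let $\ds_G$ equal $a$ on edges and $b$ on non-edges. Since $\mst(\ds_G)=(n-1)a$,
\begin{equation}\label{eq:profile}
\Delta_F(T;\ds_G)=\Gamma_F(T;\ds_G)-(n-1)a=\sum_{s\in S_T}\psi(d(s)).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
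As $F\ne\min$, there is a distribution $\mu$ with smallest value $a$ and $F(\mu)>a$. Let $b>a$ be its largest value, and let $r_0>0$ be its mass at $a$. Then $\pi_{r_0}$ dominates $\mu$, so $\psi(r_0)>0$. Hence $q=\sup\{r:\psi(r)>0\}$ lies in $(0,1]$. Suppose that an algorithm as in the statement exists, and run it on $\ds_G$.

If $q=1$, then $\psi(r)>0$ for all $r<1$. On a Yes instance of Theorem~\ref{thm:count}, the output has excess at most $n^{1-\eps}K\psi(r)$. By~\eqref{eq:profile}, it has at most $Kn^{1-\eps}$ nodes of density less than $r$. Counting these nodes distinguishes the two cases.

If $q<1$, then the zeros of $\psi$ are the rationals in $J$, where $J=[q,1]$ or $J=(q,1]$. If some hierarchy has all its densities in $J$, the minimum excess is zero, so the output also has all its densities in $J$. This decides the problem in Theorem~\ref{thm:dense}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
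(a) Take $a=n^{-2}$ and $b=1+a$, so that $\psi(r)=1-r$. On a Yes instance of Theorem~\ref{thm:count}, the minimum of $\Gamma_F$ is at most $1/n+K(1-r)\le2K(1-r)$. On a No instance it exceeds $Kn^{1-\eps}(1-r)$. As $\eps$ is arbitrary, the hardness follows.

For the upper bound, let $\Sigma=\sum_{x<y}\ds(x,y)$. Every pair has coefficient at least $4/n^2$ in $\Gamma_F$, so the optimum is at least $4\Sigma/n^2$, as observed in~\cite{MSW18}. A fixed tree with uniformly random leaf labels has expected cost $(n-1)\Sigma/\binom n2=2\Sigma/n$. The method of conditional expectations finds a labeling that costs no more.

(b) For a quantile of order $q$, with the lower, upper or midpoint convention, $\psi$ vanishes on $J=[q,1]$ or $J=(q,1]$ and is at least $(b-a)/2$ elsewhere. Take $a=1$ and $b=1+2n\,2^{n^j}$. The optimum is $n-1$ if some hierarchy has all its densities in $J$, and exceeds $n\,2^{n^j}$ otherwise. Now apply Theorem~\ref{thm:dense}.

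For the last assertion, use the same graphs in~\eqref{eq:profile} with $a=1$ and $b=2$.
\end{proof}

The remaining proofs use two known results. The first is the gap established in the proof that the chromatic number is hard to approximate, stated for the complement graph.

\begin{fact}[Feige and Kilian~\cite{FK98}, derandomized by Zuckerman~\cite{Zuc07}]\label{fact:gap}
For every $\eta>0$, it is NP-hard to distinguish $N$-vertex graphs whose vertices can be partitioned into at most $N^\eta$ cliques (Yes) from those with no clique on more than $N^\eta$ vertices (No).
\end{fact}

\begin{fact}[Motzkin and Straus~\cite{MS65}]\label{fact:ms}
Suppose a graph has no clique on more than $\omega$ vertices, and its vertices have weights $y_h\ge0$ with sum $y$. Then the sum of $y_hy_{h'}$ over adjacent ordered pairs is at most $(1-1/\omega)y^2$.
\end{fact}

\noindent Throughout, $H$ is an instance of Fact~\ref{fact:gap}, and $N$ is assumed to be sufficiently large.

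\section{Proof of Theorem~\ref{thm:count}}
\label{sec:count}

Fix a small $\eta<1/10$, and set
\[
k=\lceil N^\eta\rceil,\qquad g=4k^4,\qquad \gamma=2/g,\qquad r=1-\gamma,\qquad K=2k^2.
\]
The graph $G$ has three disjoint parts:
\begin{itemize}
\item a copy $C$ of $H$;
\item a copy $Z$ of an arbitrary induced subgraph of $H$ on $\lfloor N/(2g)\rfloor$ vertices;
\item a clique $W$ on $2gN$ vertices.
\end{itemize}
Every vertex of $C$ is joined to all of $Z\cup W$, and there are no edges between $Z$ and $W$. Then $G$ is connected, $n=O(N^{1+4\eta})$ and $r\le1-1/n$.

\begin{claim}[Completeness]
If $H$ is a Yes instance, then so is $(G,r,K)$.
\end{claim}
\begin{proof}
Partition each of $C$ and $Z$ into at most $k$ cliques. Cut each clique of $C$ into groups of $g$ vertices, leaving fewer than $g$ over. This gives at least $(N-kg)/g\ge|Z|$ groups. Assign a different group to each $z\in Z$.

Classify each $z$ by the clique containing $z$ and the clique containing its group. The vertices of one type, together with their groups, form a clique of $G$ with a fraction $g/(g+1)$ of its vertices in $C$. The unused vertices of $C$ form at most $k$ further cliques. So $Z\cup C$ is partitioned into at most $k^2+k\le K$ cliques, each with a fraction at least $1-1/g$ in $C$.

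Build $W$ and each of these cliques using merges of density $1$. Then add the cliques, one at a time, to the cluster containing $W$. That cluster always has a fraction at least $1-1/g$ in $W$. So each of these merges has density at least $(1-1/g)^2\ge r$.
\end{proof}

Now let $H$ be a No instance, and fix a hierarchy of $G$. The set $U=Z\cup C$ contains no clique on more than $2k$ vertices. Call an internal node \emph{bad} if its density is less than $r$, and \emph{good} otherwise. Let $\beta$ be the number of bad nodes.

An \emph{atom} is a maximal cluster of size at most $k^2$. The atoms partition the vertices. An atom is \emph{clean} if its parent and all internal nodes of its subtree are good. Let $D$ be the union of the atoms that are not clean. A bad node affects at most two atoms, so
\begin{equation}\label{eq:dirty}
|D|\le2k^2\beta.
\end{equation}

\begin{claim}[Clean atoms contain little of $U$]\label{claim:clean}
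Every cluster $Y$ with $|Y|>k^2$ satisfies $|(Y\cap U)\setminus D|\le|Y|/4$.
\end{claim}
\begin{proof}
If an atom meets $Y$, then its parent is contained in $Y$ and has size in $(m,2m]$ for some $m=2^jk^2<n$ with $j\ge0$. Fix such an $m$, and let $Q$ be maximal among the clusters contained in $Y$ with size in $(m,2m]$. Consider the clean atoms whose parents are contained in $Q$ and have size more than $m$. Let $S$ be the set of vertices of $U$ in these atoms.

Since $|Q|\le2m$, any two of these parents intersect, and so are nested. The lowest common ancestor of two vertices of $S$ is therefore one of these parents, or lies within one of these atoms. In both cases it is a good node contained in $Q$. At most a fraction $\gamma$ of the pairs across a good node are non-edges. With Fact~\ref{fact:ms}, this gives
\[
\frac{|S|^2}{2k}\le|S|^2-e(S,S)\le|Q|+\gamma|Q|^2,
\qquad\text{so}\qquad
|S|\le\Big(\sqrt{2k/m}+\sqrt{2k\gamma}\Big)|Q|.
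\]
For each $m$, the clusters $Q$ are disjoint subsets of $Y$. Summing over $Q$ and $m$ yields
\[
|(Y\cap U)\setminus D|\le\big(5k^{-1/2}+k^{-3/2}\log_2n\big)|Y|\le|Y|/4.\qedhere
\]
\end{proof}

\begin{claim}[Soundness]\label{claim:sound}
We have $|Z|\le5|D|$.
\end{claim}
\begin{proof}
Let $z\in Z\setminus D$. Let $A$ be its atom, $B$ the sibling of $A$, and $Y_z=A\cup B$. Every internal node within $A$ is good and separates fewer than $1/\gamma$ pairs, so it has density $1$. Hence $A$ is a clique containing $z$, and $A\cap W=\emptyset$. Since $Y_z$ is good and $z$ has no neighbor in $W$,
\[
|B\cap W|\le\gamma|A||B|\le|B|/2.
\]
Thus at least half of $Y_z$ lies in $U$, and Claim~\ref{claim:clean} gives $|Y_z\cap D|\ge|Y_z|/4$. The maximal clusters among the $Y_z$ are disjoint and cover $Z\setminus D$. Therefore $|Z\setminus D|\le4|D|$.
\end{proof}

By~\eqref{eq:dirty} and Claim~\ref{claim:sound}, $\beta/K\ge|Z|/(20k^4)=\Omega(N^{1-8\eta})$. This exceeds $n^{1-\eps}$ when $\eta$ is small enough in terms of $\eps$, which proves Theorem~\ref{thm:count}.\qed

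\section{Proof of Theorem~\ref{thm:dense}}
\label{sec:dense}

Call a hierarchy \emph{dense} if all its densities lie in $J$. All constants in this section may depend on $J$. Dense hierarchies have three elementary properties.
\begin{enumerate}
\item[(D1)] Every cluster induces a connected subgraph.
\item[(D2)] If $A,B$ are siblings, then at least $q|B|$ vertices of $B$ have a neighbor in $A$.
\item[(D3)] If $S$ is a cluster with $|S|\ge2$, then $e(S,S)/(|S|(|S|-1))\in J$, since this ratio is a weighted average of densities.
\end{enumerate}

The gadget announced in Section~\ref{sec:motivation} is the following.

\begin{claim}[Anchors]\label{claim:anchor}
There is a constant $c>0$ such that, for all large $M$, one can construct in time polynomial in $M$ a graph $X$ with $M\le|X|\le M/c$, and a set $P\subseteq X$, with the following properties.
\begin{enumerate}
\item[(i)] $X$ has a dense hierarchy, and $|P|/|X|\in J$.
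\item[(ii)] Let $G$ be a graph on at least $2|X|$ vertices that contains $X$ as an induced subgraph, with no edge from $X\setminus P$ to the outside of $X$. Then every dense hierarchy of $G$ has a cluster $S$ with $|S|\ge c|X|^{3/4}$ and $|S\cap X|\ge q|S|$.
\end{enumerate}
\end{claim}

\noindent We first derive the theorem from this claim. It matters that the exponent $3/4$ exceeds $1/2$, because our thinning controls only sets of size above $\sqrt n$.

\subsection{The reduction}

Apply Fact~\ref{fact:gap} with $\eta=1/4$, and set $k=\lceil N^{1/2}\rceil$ and $\omega=N^{1/4}$. A Yes instance $H$ has a clique on $k$ vertices, while a No instance has none on more than $\omega$. Choose a prime $t\in[k,2k]$ and an integer $m$ such that $p=m/t$ satisfies
\begin{equation}\label{eq:p}
q+2/k\le p\le q+4/k<1.
\end{equation}
Let $(X,P)$ be given by Claim~\ref{claim:anchor} with $M=N^{16}$.

The graph $G$ consists of $X$ and a number of \emph{blocks}, each a clique on $t$ vertices. The blocks form $N+1$ \emph{classes}: a class $C_h$ of $|X|$ blocks for each vertex $h$ of $H$, and a class $W$ of $k(N+1)|X|$ blocks. Regard the classes as vertex sets and let $C=\bigcup_hC_h$. Then $|W|\ge k|X\cup C|$ and $n=O(N^2|X|)$. We declare $W$ \emph{compatible} with every class, including itself, and $C_h$ compatible with $C_{h'}$ when $hh'$ is an edge of $H$.

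Label the blocks by distinct vectors $u\in\mathbb Z_t^\nu$, with $\nu$ as small as possible, so that $t^\nu\le n$. Label the vertices of block $u$ by $(u,i)$, $i\in\mathbb Z_t$. For distinct blocks $u,v$ in compatible classes, join $(u,i)$ to $(v,j)$ when
\begin{equation}\label{eq:thin}
\langle u,v\rangle+i+j\in\{1,\ldots,m\}\pmod t.
\end{equation}
Exactly a fraction $p$ of the pairs between two such blocks are edges. Finally, join all of $P$ to all of $C$. There are no other edges, and $G$ is connected.

\begin{claim}[Completeness]
If $H$ is a Yes instance, then $G$ has a dense hierarchy.
\end{claim}
\begin{proof}
Build each block with merges of density $1$, and build $X$ using (i). Let $h_1,\ldots,h_k$ be a clique of $H$. Split the blocks of $C_{h_1},\ldots,C_{h_k}$ into groups containing one block from each class. Merges of blocks within a group have density $p$, and subsequent merges of groups have density $p(1-1/k)$. This produces a cluster of $kt|X|$ vertices, which we merge with $X$ at density $|P|/|X|\in J$.

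Next, build $W$ from its blocks at density $p$, merge it with the cluster containing $X$, and add the remaining blocks one at a time. Each of these merges has density at least $p(1-1/k)$. By~\eqref{eq:p}, $p(1-1/k)>q$.
\end{proof}

The next estimate is the standard discrepancy bound for inner product matrices (compare~\cite{CG88}).

\begin{claim}[Thinning]\label{claim:thin}
For $A,B\subseteq C\cup W$, let $f(A,B)$ be the number of pairs in $A\times B$ whose classes are compatible. Then
\[
e(A,B)\le p\,f(A,B)+O(N^3|X|^{1/2})\sqrt{|A||B|}.
\]
\end{claim}
\begin{proof}
Let $\Lambda$ be the $0/1$ matrix of the relation~\eqref{eq:thin} on $\mathbb Z_t^\nu\times\mathbb Z_t$, and let $\zeta$ be a primitive $t$-th root of unity. Expand the indicator of $\{1,\ldots,m\}$ in characters of $\mathbb Z_t$. This writes $\Lambda-p\mathbf 1\mathbf 1^{\top}$ as a combination, with coefficients of modulus at most $1$, of the matrices $(\zeta^{l(\langle u,v\rangle+i+j)})$ for $1\le l<t$. Each is the Kronecker product of a Fourier matrix of norm $t^{\nu/2}$ and a rank-one matrix of norm $t$. So $\|\Lambda-p\mathbf 1\mathbf 1^{\top}\|\le t^2\sqrt n$.

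Apply this bound to the parts of $A$ and $B$ in each compatible pair of classes. By Cauchy--Schwarz, the errors sum to at most $(N+1)t^2\sqrt n\sqrt{|A||B|}$. Edges within blocks contribute at most $t\sqrt{|A||B|}$. Finally, $t^2=O(N)$ and $\sqrt n=O(N|X|^{1/2})$.
\end{proof}

\begin{claim}[Soundness]
If $H$ is a No instance, then $G$ has no dense hierarchy.
\end{claim}
\begin{proof}
Suppose it has one. Call a cluster \emph{large} if its size is at least $c|X|^{3/4}$. If $A,B$ are large and we apply Claim~\ref{claim:thin} to $A\setminus X$ and $B\setminus X$, the error term is $O(N^3|X|^{-1/4})|A||B|\le|A||B|/k$.

For a cluster $S$, let $x_S$ and $y_S$ be the fractions of $S$ that lie in $X$ and in $C$, and let $\sigma_S=x_S+y_S$. Edges with an end in $X$ have their other end in $X\cup C$, so they contribute at most $2x_S\sigma_S|S|^2$ to $e(S,S)$. If $S$ is large, then (D3), Claim~\ref{claim:thin} and Fact~\ref{fact:ms} give
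\[
q-\frac1k\le\frac{e(S,S)}{|S|^2}\le2x_S\sigma_S+p\Big((1-x_S)^2-\frac{y_S^2}{\omega}\Big)+\frac1k.
\]
Using $(1-x_S)^2\le1-x_S$ and~\eqref{eq:p}, we obtain
\begin{equation}\label{eq:barrier}
q\Big(x_S+\frac{y_S^2}{\omega}\Big)\le2x_S\sigma_S+\frac6k.
\end{equation}
This separates the large clusters into two kinds.
\begin{enumerate}
\item \textbf{Light}: $\sigma_S\le q/4$. Then~\eqref{eq:barrier} gives $x_S=O(N^{-1/2})$ and $y_S=O(N^{-1/8})$. In particular $\sigma_S\le q/8$.
\item \textbf{Heavy}: $\sigma_S>q/4$. Then $x_S>q/8$ or $y_S>q/8$. In the second case~\eqref{eq:barrier} gives $2x_S\ge q^3/(64\omega)-6/k$. In both cases $x_S=\Omega(N^{-1/4})$.
\end{enumerate}
The cluster provided by Claim~\ref{claim:anchor}(ii) is heavy, and the root is light. So some heavy cluster $A$ has a light parent $A\cup B$. Since $\sigma_A>q/4$ and $\sigma_{A\cup B}\le q/8$, we have $|B|\ge|A|$ and $\sigma_B\le q/8$. Thus $B$ is large and light.

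Among the edges between $A$ and $B$, count separately those whose end in $A$ lies in $X$, those whose end in $B$ lies in $X$, and the rest. By Claim~\ref{claim:thin},
\[
q\le\frac{e(A,B)}{|A||B|}\le x_A\sigma_B+x_B+p(1-x_A)+\frac1k.
\]
Hence $(7q/8)x_A\le x_B+5/k=O(N^{-1/2})$. This contradicts $x_A=\Omega(N^{-1/4})$.
\end{proof}

Apart from fixed constants, the reduction uses $q$ only to choose $m$ in~\eqref{eq:p}, and the first $O(\log N)$ binary digits of $q$ suffice for this. For rational $q$ the problem is therefore NP-hard, and it is clearly in NP. For arbitrary $q$ the digits can be supplied as advice. A polynomial-time algorithm would then give $\mathrm{NP}\subseteq\mathrm{P}/\log$, which implies $\mathrm{P}=\mathrm{NP}$ by a theorem of Karp and Lipton~\cite{KL80}. It remains to prove Claim~\ref{claim:anchor}.

\subsection{Anchors for low thresholds}

\begin{proof}[Proof of Claim~\ref{claim:anchor} for $q\le1/2$]
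Take disjoint sets $Y,I,P$ of sizes $M,2,2M$, and let $X$ be the union of a clique on $Y\cup I$ and a clique on $I\cup P$. Then $|P|/|X|>1/2$. Starting from $I$, add single vertices alternately from $Y$ and $P$, and then add the rest of $P$. Each new vertex is adjacent to more than half of the current cluster. This proves (i).

For (ii), consider the maximal clusters contained in $Y$. By (D2), the parent of each has a fraction at least $q$ of its vertices in $X$. By (D1), each parent contains a vertex of $I$, since it meets both $Y$ and its complement. The parents containing a given vertex of $I$ are nested. So $Y$ is covered by at most two parents, and one of them has size at least $M/2$.
\end{proof}

\subsection{Anchors for high thresholds}

From now on $q>1/2$. We will see that a vertex far from the bulk of a graph forces clusters of exponential size. We do not know the best rate of growth, but we can build a graph that nearly attains it. The cluster that this graph forces then cannot be much smaller than the graph itself.

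Write $N_S[v]$ for the closed neighborhood of $v$ in the subgraph induced by $S$.

\begin{definition}[Hub]
A vertex $v\in S$ is a \emph{hub} of $S$ if $|N_S[v]|/|S|\in J$.
\end{definition}

\noindent By (D3), every cluster of a dense hierarchy has a hub: take a vertex of maximum degree within the cluster. Set $D=2+2/(q-1/2)$ and $\rho=q/(1-q)>1$.

\begin{claim}[Hubs move slowly]\label{claim:hubs}
Let $S$ be a cluster of a dense hierarchy, with hub $v$. Measure distances in the subgraph induced by $S$.
\begin{enumerate}
\item[(a)] If $u$ is a hub of a child of $S$, then $\dist(u,v)\le D$.
\item[(b)] Every $z\in S$ satisfies $\dist(z,v)\le(D+2)(1+\log_\rho|S|)$.
\end{enumerate}
\end{claim}
\begin{proof}
(a) Let $A,B$ be the children, with $u$ a hub of $A$. If $N_S[v]$ contains more than half of $A$, then it meets $N_A[u]$, and $\dist(u,v)\le2$. Otherwise it contains more than half of $B$.

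In that case, let $1\le i\le\dist(u,v)-2$. The ball of radius $i$ around $u$ contains $N_A[u]$ and misses $N_S[v]$. It therefore contains a fraction $\alpha>1/2$ of $A$ and a fraction $\beta<1/2$ of $B$. Let $f_i$ be the fraction of $A$ at distance $i$ or $i+1$ from $u$. Each edge between $A$ and $B$ has both ends in the ball, or has neither, or has its end in $A$ at distance $i$ or $i+1$ from $u$. So
\[
q\le\alpha\beta+(1-\alpha)(1-\beta)+f_i\le1/2+f_i.
\]
Since $\sum_if_i\le2$, there are at most $2/(q-1/2)$ such values of $i$.

(b) Choose a hub for each cluster on the path from $\{z\}$ to $S$, starting with $z$ and ending with $v$. Group these clusters $A$ by the value of $\lfloor\log_\rho|A|\rfloor$. If $A\subseteq A'$ are in the same group, then $q|A|+q|A'|>|A'|$, so their hubs are at distance at most $2$. By (a), passing from one group to the next moves the hub by at most $D$. There are at most $1+\log_\rho|S|$ groups.
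\end{proof}

\begin{definition}[Tail]
A \emph{tail} is a graph $X$ with a hub $v$, a vertex $z$ with $\dist(z,v)\ge2$, and a dense hierarchy in which the sibling of $\{z\}$ is exactly the set of neighbors of $z$. We call $z$ the \emph{tip}, and $\ell(X)=\dist(z,v)-1\ge1$ the \emph{depth}.
\end{definition}

\noindent Tails exist. Take a large clique with one edge $zv$ removed, merge all other vertices, then add $z$, and then $v$. By Claim~\ref{claim:hubs}(b), the positive constant
\[
\kappa=\sup_{X\text{ a tail}}\frac{\ell(X)}{\log|X|}
\]
is finite.

\begin{claim}[Products of tails]\label{claim:product}
For tails $(X,v,z)$ and $(X',v',z')$, there is a tail $X*X'$ with $|X||X'|$ vertices, tip $z$ and depth at least $\ell(X)+\ell(X')$. It contains $X$ as an induced subgraph, all edges leaving $X$ start in $N_X[v]$, and the closed neighborhood of its hub is disjoint from $X$.
\end{claim}
\begin{proof}
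Replace each vertex of $X'$ other than $z'$ by a clique of size $|X|$, and each edge not incident to $z'$ by a complete bipartite graph. Replace $z'$ by $X$, and join $N_X[v]$ completely to the cliques that replace the neighbors of $z'$.

Use the hierarchy of $X'$, expanding $z'$ into the hierarchy of $X$ and the other leaves arbitrarily. The parent of $z'$ now has density $|N_X[v]|/|X|\in J$. No edge at $z'$ crosses any other node of the hierarchy of $X'$, so the other densities are unchanged. Since $z\notin N_X[v]$, the neighbors and the sibling of $z$ are unchanged too.

Let $v''$ be any vertex of the clique replacing $v'$. As $v'$ is not adjacent to $z'$, the closed neighborhood of $v''$ consists of the cliques replacing $N_{X'}[v']$. So $v''$ is a hub. A path from $z$ to $v''$ needs at least $\ell(X)$ steps to reach $N_X[v]$, and then at least $\dist_{X'}(z',v')=\ell(X')+1$ more.
\end{proof}

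\begin{proof}[Proof of Claim~\ref{claim:anchor} for $q>1/2$]
Fix, once and for all, a tail $X_1$ with $\ell(X_1)\ge\frac34\kappa\log|X_1|$. Define $X_{i+1}=X_i*X_1$. The tails $X_1\subset X_2\subset\cdots$ share a tip $z$, and $\ell(X_i)\ge i\,\ell(X_1)$. Let $X$ be the first of them with at least $M$ vertices, let $v$ be its hub, and set $P=N_X[v]$. Then (i) holds, and the depth $\ell$ of $X$ satisfies
\begin{equation}\label{eq:depth}
\ell\ge\tfrac34\kappa\log|X|.
\end{equation}

Now take $G$ and a dense hierarchy as in (ii), and measure distances in $G$. By Claim~\ref{claim:product}, a path can leave $X_i\subseteq X$ only through the closed neighborhood in $X_i$ of the hub of $X_i$. Hence the ball of radius $\ell$ around $z$ lies in $X$, and the ball of radius $3$ lies in $X_3$.

\emph{Finding the cluster.} Choose a hub for every cluster containing $z$. The closed neighborhood of the hub of the root has more than $|X|$ vertices, so this hub is at distance at least $\ell$ from $z$. Take the smallest cluster containing $z$ whose hub is at distance at least $\ell$ from $z$, and let $S$ be its child containing $z$. By Claim~\ref{claim:hubs}(a), the hub $u$ of $S$ satisfies
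\[
\ell-D\le\dist(z,u)\le\ell-1.
\]
Then $N_S[u]\subseteq X$, so $|S\cap X|\ge q|S|$. To bound $|S|$ from below, we turn $S$ into a tail by changing edges near $z$.

\emph{A bounded cluster around the tip.} Let $R$ be the smallest cluster containing both $z$ and a vertex at distance at least $3$ from $z$. No vertex is adjacent to all of $R$. Let $A\ni z$ and $B$ be the children of $R$. All of $A$ is within distance $2$ of $z$, so by (D2) at least half of $B$ is within distance $3$. Hence $|R|\le D':=2|X_3|$. By (D1), all of $R$ is within distance $D'$ of $z$. For large $M$ it follows that
\begin{equation}\label{eq:far}
\dist(u,R)\ge\ell-D-D'\ge2.
\end{equation}
In particular $u\notin R$, so $R$ is a proper subcluster of $S$.

\emph{Rewiring.} Modify the subgraph induced by $S$ as follows. Make $R$ a clique. For each vertex of $S\setminus R$ with a neighbor in $R$, replace its set of neighbors in $R$ by $R\setminus\{z\}$. No such vertex ends up with fewer neighbors in $R$, so no density outside the subtree of $R$ decreases. Rebuild that subtree by first merging $R\setminus\{z\}$ and then adding $z$. The resulting hierarchy on $S$ is dense, and the sibling of $\{z\}$ is the set of neighbors of $z$.

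By~\eqref{eq:far}, the neighborhood of $u$ is unchanged, so $u$ is still a hub. The rewiring does not shorten the distance from $u$ to $R$. We have therefore obtained a tail on $|S|$ vertices of depth at least $\ell-D-D'-1$. By the definition of $\kappa$ and~\eqref{eq:depth},
\[
\kappa\log|S|\ge\tfrac34\kappa\log|X|-D-D'-1.
\]
Thus $|S|\ge c|X|^{3/4}$ for a constant $c>0$. This proves Claim~\ref{claim:anchor} and completes the proof of Theorem~\ref{thm:dense}.
\end{proof}

\end{document}
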